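# Almost linear time simulation for the maximum of arbitrarily correlated Gaussian processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the probability that some coordinate of an $n$-dimensional Gaussian vector crosses its threshold. No assumption is made on the correlation structure. Real arithmetic and the evaluation of a single mean or covariance have unit cost. For any fixed $\varepsilon,\xi>0$ we show that this probability can be estimated to relative error $\varepsilon$ with $O(n^{1+\xi})$ function evaluations, however small it is. Only a vanishing fraction of the covariance matrix is read. At the same cost we sample the first passage time and the overshoot, given that a crossing occurs, within $\varepsilon$ in total variation. Order $n$ evaluations are necessary for estimation, so the exponent is optimal. For an infinite horizon process in discrete time, whose standard deviation and negative drift are regularly varying with indices $0<H_\sigma<H_\mu$, the probability of reaching level $b$ can be estimated with $O(b^{1/H_\mu+\xi})$ evaluations, and this exponent is optimal over that class. The implied constants depend on $\varepsilon$ and $\xi$, and we do not bound them polynomially.

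## 1 Introduction

The maximum of a Gaussian process governs buffer overflow in queues, ruin in insurance and the size of simultaneous tests. When the dependence is complex its tail has to be computed by simulation. This paper determines the exponent of the cost of that computation when the dependence is arbitrary.

**Problem setup.** Let $Y=(Y_1,\dots,Y_n)$ be a Gaussian vector with any mean and covariance. We say that $j$ *exceeds* if $Y_j>0$, and we write $T$ for the first exceeding index, with $T=\infty$ if there is none. Our interest is in
$$\alpha=\mathbb P(T<\infty)$$
and in the law of $(T,Y_T)$ given $T<\infty$.

A *function evaluation* is an arithmetic operation or comparison on real numbers, an evaluation of an elementary function, of the Gaussian distribution function or of its inverse, the generation of a uniform random number, or the evaluation of one mean $\mathbb EY_j$ or one covariance $\mathrm{Cov}(Y_i,Y_j)$.

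The motivating case is the large buffer scaling of Blanchet and Li (2010). There $(X_k:k\ge1)$ is centered Gaussian with standard deviations $\sigma_k>0$, the drift is $\mu_k\ge 0$, and these sequences are regularly varying with indices $0<H_\sigma<H_\mu$. One seeks
$$\alpha(b)=\mathbb P\Big(\sup_{k\ge1}(X_k-\mu_k)>b\Big),\qquad b\nearrow\infty .$$

**Asymptotics.** Sharp approximations of $\alpha(b)$ require control of the local correlations; see Hüsler and Piterbarg (1999) and Dieker (2005). For arbitrary correlations, De, Nadimpalli, O'Donnell and Servedio (2024) and Nadimpalli (2026) approximate a Gaussian supremum by a maximum of boundedly many variables. Their error is a fraction of the expected supremum, which is too coarse to determine $\alpha$.

**Simulation.** The general purpose estimators select an index $\tau$ with probability proportional to $\mathbb P(Y_\tau>0)$, force it to exceed, and correct for the other exceedances. See Karp, Luby and Madras (1989), Adler, Blanchet and Liu (2012) and Owen, Maximov and Chertkov (2019). The Target Bridge Sampler of Blanchet and Li (2010) is of this type. Their bounds give a total cost of $O(b^{5/H_\mu+\xi})$.

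Implementations for a general covariance factor the matrix, as do the methods of Genz (1992) and Botev (2017), and merely reading it costs order $n^2$. Faster methods rely on structure. Li and Liu (2015) obtain constant cost for a class of Hölder continuous fields. Cao and Katzfuss (2023) obtain linear cost through a sparse approximation whose error is controlled for certain spatial kernels. Musco and Woodruff (2017) showed that positive semidefiniteness alone permits low rank approximation in sublinear time, but $\alpha$ is not determined by a low rank approximation.

**Contributions.** For fixed $\varepsilon,\xi>0$ we prove the following.

i) For every Gaussian vector with positive variances, $\alpha$ can be estimated to relative error $\varepsilon$ with $O(n^{1+\xi})$ function evaluations. The constant depends only on $\varepsilon$ and $\xi$ (Theorem 1).

ii) At the same cost, $(T,Y_T)$ given $T<\infty$ can be sampled within $\varepsilon$ in total variation (Theorem 1).

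iii) In the large buffer scaling both tasks cost $O(b^{1/H_\mu+\xi})$, uniformly over correlation structures (Theorem 3).

iv) For estimation, the exponents $1$ and $1/H_\mu$ cannot be lowered in the worst case (Theorem 4).

These are complexity results. The estimator has a small bias, the constants grow very quickly as $\varepsilon$ and $\xi$ decrease, and we do not generate the entire path up to $T$.

**Outline, notation and organization.** We retain the targeting step but never build the bridge. A target is instead screened against random subsets of the earlier coordinates, of doubling size, and most targets are discarded while the subsets are small. An entropy inequality shows that the true first passage is rarely discarded. Screening requires Gaussian probabilities only to a fixed *absolute* error. We obtain these from an inclusion–exclusion expansion over clumps of exceedances, whose terms are sampled by screening smaller problems. Iterating drives the exponent down to $1$.

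Throughout, $L=\log n$, $\Phi$ is the standard Gaussian distribution function, $\phi$ is its density and $\bar\Phi=1-\Phi$. We fix a small $c\in(0,1/100)$ and take $n$ large in terms of all fixed parameters. The constant in an exponent $O(c)$ is absolute. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. All asymptotic bounds are uniform over the Gaussian vector. We write $\Pi_U$ for the orthogonal projection onto $U$.

Section 2 describes the strategy and Section 3 analyzes screening. Section 4 develops the clump expansion. Section 5 treats the large buffer scaling and the lower bounds.

## 2 Basic Strategy of Target Screening

Write $Y_j=\langle g,v_j\rangle-u_j$, with $g$ standard Gaussian. The vector is *standardized* if all $|v_j|=1$. A *polytope* is an intersection of at most $2n$ closed half-spaces, which we write as constraints of the form $Y_j\le0$. We use the notation $T$ for the first violated constraint of a polytope as well. The vectors $g$ and $v_j$ appear only in the analysis.

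**Revealing.** Our procedures reveal linear functionals of $g$ one at a time, by sampling each from its conditional law. The next functional is chosen using the past and independent randomness. The history is called the *state*. Given the state, $g$ is standard Gaussian on an affine subspace, and we take its conditional mean as the new origin.

We write $q(P)$ for the conditional probability of $g\in P$, and $s_j$ for the conditional standard deviation of $Y_j$. When we refer to the normals $v_j$ and thresholds $u_j$ *in a state*, we mean those of the standardized conditional law, omitting constraints with $s_j=0$. For a subspace $U$ of the unrevealed directions, put
$$N(U)=\{j:|\Pi_Uv_j|>n^{-2c}\}.$$
If $n^{O(c)}$ coordinates have been revealed, a conditional mean or covariance costs $n^{O(c)}$ evaluations.

**Subroutines.** Call $a\in(0,2]$ *admissible* if for every $\delta>0$ there are a constant $C$ and two algorithms that, on any Gaussian vector of any length $m$, possibly degenerate, use at most $Cm^{1+a}$ evaluations and behave as follows.

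* The *estimator* returns a number in $[0,1]$ that is within $\delta$ of $\mathbb P(T=\infty)$ with probability at least $2/3$.
* The *sampler* returns an index $\hat T$ such that
$$\sum_{j=1}^m\Big(\mathbb P(T=j)-C\log^C(3m)\,\mathbb P(\hat T=j)\Big)_+\le\delta. \tag{1}$$

Cholesky factorization and direct simulation show that $a=2$ is admissible. Until the end of Section 4, $a$ is a fixed admissible exponent.

We always take the median of $\lceil L^2\rceil$ runs of an estimator, so its failure probability is negligible. Our algorithms make polynomially many calls. In the analysis we may therefore replace each inaccurate output by the true value and treat all estimates as accurate.

**Screening.** Fix a small $\rho\in(0,1/24)$.

*Algorithm 1.1 (test of a polytope $Q$).* Repeat the following at most $\lceil n^{11c}\rceil$ times.

1. Estimate $q(Q)$ within $\rho$. If the estimate is at least $2\rho$, stop and *pass*.
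2. Apply the sampler, with $\delta=\rho$, to the constraints of $Q$ under their conditional law. Reveal $Y_{\hat T}$.

If no round passes, the test *fails*. After a pass we have $q(Q)\ge\rho$.

Now suppose that a graph on the indices is given, with adjacency denoted by $\sim$.

*Algorithm 1.2 (trial of a target $\tau$).*

1. Reveal $Y_\tau$. Discard $\tau$ if $Y_\tau\le0$.
2. For $i=0,\dots,\lceil\log_2n\rceil$, draw a fresh set $S_i$ that contains each index independently with probability $\theta_i=\min(1,2^i/n)$. Test the polytope
$$\{Y_j\le0\text{ for all }j\in S_i\text{ with }j<\tau,\ j\sim\tau\}.$$
Discard $\tau$ if the test fails.

A target that is not discarded *survives*.

**An insightful case: independent constraints.** A failed test suggests only that a conditional probability is below a constant. Since there may be $n$ targets, a union bound cannot justify discarding them. To see what does, let $Q$ consist of many independent constraints with a common threshold $u\asymp\sqrt L$, and let $q(Q)=\rho$. The logarithmic derivative of $q(\lambda Q)$ at $\lambda=1$ is then about $u^2\log(1/\rho)$. We shall see that the corresponding derivative for the events $\{T=\tau\}$ is on average $O(L)$, even after adaptive revealing. For small $\rho$, therefore, the event that actually occurs seldom resembles $Q$.

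**Main result of the section.**

**Theorem 1.** *For every $\varepsilon\in(0,1)$ and $\xi>0$ there are a constant $C$ and two algorithms with the following properties. On any Gaussian vector of length $n$ with positive variances, each uses at most $Cn^{1+\xi}$ function evaluations. The first returns $\hat\alpha$ with*
$$\mathbb P(|\hat\alpha-\alpha|\le\varepsilon\alpha)\ge0.9 .$$
*The second returns a pair whose law is within $\varepsilon$ in total variation of the law of $(T,Y_T)$ given $T<\infty$.*

The proof is completed at the end of Section 4. Besides Gaussian isoperimetry and concentration, we use the following published facts.

* *Nazarov's inequality* (see Chernozhukov, Chetverikov and Kato (2017)). Raising the thresholds of $m$ standardized constraints by $x>0$ increases the probability that all hold by at most $x(\sqrt{2\log m}+2)$. For $m\le2n$ this is at most $3x\sqrt L$.
* *Ehrhard (1983).* If $G$ is convex, then $x\mapsto\Phi^{-1}(\mathbb P(G(g)\le x))$ is concave.
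* *Brascamp and Lieb (1976).* Conditionally on $g$ lying in a convex set of positive measure, $\langle g,v\rangle$ has variance at most $|v|^2$.
* *Nelson (1973).* The Ornstein–Uhlenbeck semigroup satisfies $\|\mathsf P_tf\|_{1+e^{2t}}\le\|f\|_2$.
* *Bernstein's weighted approximation theorem* (see Lubinsky (2007)). If $f$ is continuous with compact support and $\beta>0$, then $\sup_{x\in\mathbb R}|f(x)-R(x)|e^{-\beta|x|}$ can be made arbitrarily small by a polynomial $R$.

## 3 Screening Error and Rare Event Estimation

For a polytope $P$ with $q(P)>0$, in a state with $\dim$ unrevealed dimensions, define
$$I(P)=\frac{d}{d\lambda}\log q(\lambda P)\Big|_{\lambda=1}=\mathbb E\big[\dim-|g|^2\,\big|\,g\in P\big],\qquad \mathcal E(P)=I(P)+2\log\frac1{q(P)}.$$
Up to normalization, $I(P)$ is the total convex influence of De, Nadimpalli and Servedio (2021). The following is the central estimate of the paper.

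**Proposition 1.** *Let $P$ be a polytope of positive probability. Suppose that a procedure reveals functionals of $g$ and runs at most $n$ tests, all on polytopes containing $P$. Then*
$$\mathbb P(g\in P,\text{ some test fails})\le\varepsilon_\rho\,\frac{q(P)\,\mathcal E(P)}{L}+\text{a negligible term},$$
*where $q$ and $\mathcal E$ refer to the initial state, $\varepsilon_\rho=C_c/|\Phi^{-1}(6\rho)|$, and $C_c$ depends only on $c$.*

Note that $\varepsilon_\rho\to0$ as $\rho\to0$. Before the proof we need three lemmas.

**Lemma 1.** *Under $\mathbb P(\cdot\mid g\in P)$, the values of $\mathcal E(P)$ in successive states form a nonnegative supermartingale.*

*Proof.* Let $\mathrm h$ denote differential entropy. Direct computation gives $\mathcal E(P)=2\big(\mathrm h(g)-\mathrm h(g\mid g\in P)\big)$. Suppose that a unit direction $v$ is revealed. By the chain rule, the expected decrease of $\mathcal E(P)$ is
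$$2\big(\mathrm h(N(0,1))-\mathrm h(\langle g,v\rangle\mid g\in P)\big).$$
This is nonnegative because the conditional variance of $\langle g,v\rangle$ is at most $1$. Once all directions are revealed $\mathcal E(P)=0$, which proves nonnegativity. □

To bound the number of revealing steps we use the potential
$$\psi(x)=\log\min\{n,\max(n^{-3},x)\}\in[-3L,L].$$
If $s_j=0$, we read $Y_j/s_j$ as $+\infty$ when $j$ exceeds and as $-\infty$ otherwise.

**Lemma 2.** *i) The variable $\psi(Y_j/s_j)$ never decreases. If $Y_j/s_j\in[n^{-3},n/e]$, revealing a variable whose conditional correlation with $Y_j$ is $x$ increases it by at least $x^2/2$.*

*ii) Take at most $2n$ constraints with thresholds $u_j\ge-2L$ in the current state. With conditional probability at least $1-1/n$, each one that exceeds has $Y_j/s_j\in[n^{-3},n/e]$.*

*iii) Let $Z_r\in[-3L,L]$ be nondecreasing random variables. Suppose that, before a stopping time, the expected increment of $Z_r$ given the state is at least $\gamma\in(0,1)$. Then the stopping time is $O(L^3/\gamma)$ outside an event of negligible probability.*

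*Proof.* For i), revealing multiplies $s_j$ by $\sqrt{1-x^2}$ and does not change $Y_j$. Part ii) is a union bound. For iii), the expected remaining duration from any state is at most $4L/\gamma$. Hence each block of $\lceil8L/\gamma\rceil$ steps ends the process with conditional probability at least $1/2$. Take $\lceil L^2\rceil$ blocks. □

The next lemma adapts the hypercontractive arguments of Friedgut (1998) and Chatterjee (2014).

**Lemma 3.** *Fix at most $2n$ unit vectors $v_j$. Let $f$ be Lipschitz, and suppose that almost everywhere $\nabla f=\sum_ja_jv_j$ with $\sum_j|a_j|\le L^3$. Let $U$ be a subspace such that $\mathbb E\langle\nabla f,w\rangle^2\le n^{-c}$ for all unit vectors $w\perp U$. Then*
$$\mathbb E\big(f-\mathbb E[f\mid\Pi_Ug]\big)^2\le C_c\,\mathbb E|\nabla f|^2/L+n^{-c/8}.$$

*Proof.* Put $G=\Pi_{U^\perp}\nabla f$ and define $t$ by $1+e^{2t}=8/c$. Each $\langle G,v_j\rangle$ has $L^2$ norm at most $n^{-c/2}$. By hypercontractivity,
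$$\mathbb E\langle G,\mathsf P_tG\rangle=\mathbb E\langle\nabla f,\mathsf P_tG\rangle\le L^3\,\mathbb E\max_j|\mathsf P_t\langle G,v_j\rangle|\le L^3(2n)^{c/8}n^{-c/2}.$$
Expand $f$ in Hermite polynomials in coordinates adapted to $U$. The left side equals $\sum_\kappa|\kappa^\perp|e^{-t(|\kappa|-1)}\hat f_\kappa^2$, where $\kappa^\perp$ is the part of the multi-index belonging to $U^\perp$.

We must bound $\sum_{\kappa^\perp\neq0}\hat f_\kappa^2$. The terms with $|\kappa|\le cL/(8t)$ contribute at most $2L^3n^{-c/4}$. The others contribute at most $8t\,\mathbb E|\nabla f|^2/(cL)$, since $\mathbb E|\nabla f|^2=\sum|\kappa|\hat f_\kappa^2$. □

*Proof of Proposition 1.* In a given state, call a polytope $Q$ *dead* if $q(Q)<e^{-L^2}$. If it is not dead, then its thresholds are at least $-2L$ and its degenerate constraints hold. In that case call it *thin* if, for every $U$ with $\dim U\le n^{2c}$, its constraints outside $N(U)$ all hold with probability at most $5\rho$.

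The probability that $g\in P$ and that $P$ is dead in some state is at most $e^{-L^2}$. If $Q\supset P$ is dead, so is $P$. We may thus disregard dead states.

*Step 1: a failing test visits a thin state.* Consider a round in which $q(Q)<3\rho$ and $Q$ is neither dead nor thin. For some $U$ with $\dim U\le n^{2c}$, the first violated constraint $T$ of $Q$ lies in $N(U)$ with probability at least $2\rho$.

Let $B=L^{O(1)}$ be the factor in (1), and set $\pi_j=\min\{\mathbb P(T=j),B\,\mathbb P(\hat T=j)\}$. Then $\pi(N(U))\ge\rho$. The matrix $M=\sum_j\pi_jv_jv_j^{\top}$ therefore satisfies $\mathrm{tr}(\Pi_UM)\ge\rho n^{-4c}$, and by Cauchy–Schwarz
$$\sum_{i,j}\pi_i\pi_j\langle v_i,v_j\rangle^2=\mathrm{tr}\,M^2\ge\rho^2n^{-10c}.$$
Let $Z=\psi(Y_T/s_T)$, with $Z=0$ if $g\in Q$. Given the state, $\hat T$ is independent of $g$. By Lemma 2, the expected increment of $Z$ is at least $\rho^2n^{-10c}/(2B)-1/n$, and the probability of $n^{11c}$ consecutive rounds of this kind is negligible. Every round of a failing test has $q(Q)<3\rho$.

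It therefore suffices to bound the probability that $g\in P$ and some tested polytope is thin during its test. Stop the procedure the first time this happens, and call that polytope $Q$.

*Step 2: a continuation used only in the analysis.* In each state let $F=\max(0,\max_jY_j/s_j)$, the maximum being over the constraints of $P$. As long as $P$ is not dead, proceed as follows.

* If some threshold of $P$ is below $\sqrt{cL}$, reveal that constraint.
* Otherwise, if $\mathbb E\nabla F\nabla F^\top$ has an eigenvalue above $n^{-c}$, reveal the direction of a corresponding eigenvector.
* Otherwise, stop.

In the first case the constraint is violated with probability at least $n^{-c}$, and then $\psi(F)$ jumps to $L$. In the second case $\nabla F$ is the normal of the maximizing constraint on $\{F>0\}$, and zero elsewhere. By Lemma 2, in both cases $\psi(F)$ has expected increment at least $n^{-c}/2-1/n$. So, outside an event of negligible probability, the continuation ends within $n^{2c}$ steps.

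*Step 3: at the end $q(P)\le6\rho$.* Work in the coordinates of the thin state. Let $U$ be spanned by the directions revealed in Step 2. The successive orthonormal coordinates revealed are independent standard Gaussians. Thus, outside an event of negligible probability, $\dim U\le n^{2c}$ and $|\Pi_Ug|\le n^cL$.

Given the final state, $g$ is distributed as $\Pi_Ug+\Pi_{U^\perp}g'$ with $g'$ a fresh standard Gaussian. For all $j\notin N(U)$, the inner products of $v_j$ with this vector and with $g'$ differ by at most $2n^{-c}L$, except with negligible probability. Thinness holds for every $U$ of this dimension, so Nazarov's inequality gives
$$q(P)\le q(Q)\le5\rho+o(1)\le 6\rho .$$

*Step 4: at the end $\mathcal E(P)$ is large.* Suppose that the continuation stopped with $P$ not dead and $q(P)\le6\rho<1/4$. Lemma 3 with $U=\{0\}$ gives $\mathrm{Var}\,F\le C_c/L$. We combine this with Ehrhard's inequality in the manner of Paouris and Valettas (2018).

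Let $G=\max_j(\langle g,v_j\rangle-u_j)$ and $h(x)=\Phi^{-1}(\mathbb P(G\le x))$. The lower and upper quartiles of $G$ are positive, so they are quartiles of $F$ and differ by at most $4\sqrt{\mathrm{Var}\,F}$. By concavity, $h'(0+)\ge1/(4\sqrt{\mathrm{Var}\,F})$.

All thresholds are at least $\sqrt{cL}$, so $\lambda P\supset\{G\le(\lambda-1)\sqrt{cL}\}$ for $\lambda\ge1$. Since $\phi(x)/\Phi(x)\ge|x|$ for $x<0$,
$$\mathcal E(P)\ge I(P)\ge\sqrt{cL}\;h'(0+)\,|h(0)|\ge L/\varepsilon_\rho .$$
By Lemma 1 and the maximal inequality, this has probability at most $\varepsilon_\rho\mathcal E(P)/L$ given $g\in P$, where $\mathcal E(P)$ is now the initial value. □

We next apply the proposition to trials. Let $\omega$ be the largest size of a set of pairwise nonadjacent exceeding indices.

**Lemma 4.** *Consider a standardized vector of length at most $n$ and a graph of maximum degree at most $D$, in which adjacency can be checked at cost $n^{O(c)}$. Start trials from a state with $n^{O(c)}$ revealed coordinates, and take expectations given that state.*

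*i) $\sum_\tau\mathbb P(\tau\text{ passes stage }i)\le\mathbb E\omega/(\rho\theta_i)$.*

*ii) The expected costs of step 2 of Algorithm 1.2, summed over $\tau$, are at most $n^{O(c)}(n+D^{1+a})\,\mathbb E\omega$.*

*iii) If nothing has been revealed beforehand, then, with $C$ absolute,*
$$\sum_\tau\mathbb P(T=\tau,\ \tau\text{ is discarded})\le(C\varepsilon_\rho+o(1))\,\alpha .$$

*Proof.* i) Let $E_\tau$ be the event that $\tau$ exceeds and no earlier neighbor in $S_i$ does. After a pass, $E_\tau$ has conditional probability at least $\rho$. The sum is therefore at most $\rho^{-1}\sum_\tau\mathbb P(E_\tau)$, and in computing this we may use a common $S_i$. The indices $\tau\in S_i$ for which $E_\tau$ occurs are pairwise nonadjacent, and $\{\tau\in S_i\}$ is independent of $E_\tau$. Hence $\theta_i\sum_\tau\mathbb P(E_\tau)\le\mathbb E\omega$.

ii) Generate $S_i$ by geometric skips. Given that stage $i$ is reached, its expected cost is at most $n^{O(c)}(\theta_in+(\theta_iD)^{1+a})$. The expected number of targets reaching stage $0$ is at most $n\,\mathbb E\omega$. For later stages use i) and $\theta_i\le2\theta_{i-1}$.

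iii) Condition on $Y_\tau>0$ and on its value, and apply Proposition 1 to $\{Y_j\le0,\ j<\tau\}$. Write $q_\tau$ and $\mathcal E_\tau$ for its probability and its value of $\mathcal E$ given $Y_\tau$. Since $\sum_\tau\mathbb P(Y_\tau>0)\le n\alpha$, the negligible terms contribute $o(\alpha)$. It remains to show that $\mathbb E_*\mathcal E_T\le CL$, where $\mathbb E_*$ is expectation given $T<\infty$. We have
$$\mathbb E_*\mathcal E_T=\mathbb E_*[\dim-|g|^2]+\mathbb E_*[\langle g,v_T\rangle^2-1]+2\,\mathbb E_*\log(1/q_T). \tag{2}$$
The last term is at most $2L$, because $\mathbb E_*[1/q_T]\le\sum_\tau\mathbb P(Y_\tau>0)/\alpha\le n$.

Let $u=\min_ju_j$, so that $\alpha\ge\bar\Phi(u_+)$. Since $\bar\Phi(x)e^{x^2/2}$ is decreasing,
$$\mathbb P\big(\max_j\langle g,v_j\rangle^2>u_+^2+s\big)\le2n\alpha e^{-s/2}.$$
Thus the middle term of (2) is at most $u_+^2+CL$.

The first term equals $A'(1)/\alpha$, where $A(\lambda)=\mathbb P(\langle g,v_j\rangle>\lambda u_j\text{ for some }j)$. We claim that it is at most $-u_+^2+CL$.

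* If $u\ge2\sqrt L$, write $\alpha=\bar\Phi(t)$ with $0<t\le u$. From $\alpha\le n\bar\Phi(u)$ we get $t^2\ge u^2-2L$. Isoperimetry gives $A(\lambda)\le\bar\Phi(t+(\lambda-1)u)$ for $\lambda\ge1$. Hence $A'(1)\le-u\phi(t)\le-\alpha t^2$.
* If $0\le u<2\sqrt L$, the claim follows from $A'(1)\le0$.
* If $u<0$, then $\alpha\ge1/2$. Nazarov's inequality for the thresholds above $-2\sqrt L$ and a union bound for the rest give $A'(1)\le6L+2n\sqrt L\,\phi(2\sqrt L)$.

The terms $u_+^2$ cancel in (2). □

This cancellation is the reason that the cost does not depend on the rarity of the event.

**Proposition 2.** *If $a$ is admissible, the conclusions of Theorem 1 hold with cost $O(n^{1+a+\xi})$ for every $\xi>0$.*

*Proof.* Standardize, and let $p_\tau=\mathbb P(Y_\tau>0)$ and $p=\sum_\tau p_\tau\le n\alpha$. An *attempt* draws $\tau$ with probability $p_\tau/p$, draws $Y_\tau$ given $Y_\tau>0$, and runs step 2 of Algorithm 1.2 on the complete graph. If $\tau$ survives, the conditional probability of the last tested polytope is $\mathbb P(T=\tau\mid\text{state})\ge\rho$. Estimate it within $\rho^2$, and accept $(\tau,Y_\tau)$ with the estimated probability.

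If the estimate were exact, we would have
$$p\,\mathbb P(\text{accept},\ \tau=j,\ Y_\tau\in\cdot)=\mathbb P(T=j,\ j\text{ survives},\ Y_j\in\cdot).$$
By Lemma 4 iii), the actual measure on the left differs from the law of $(T,Y_T)$ on $\{T<\infty\}$ by total mass at most $(C\varepsilon_\rho+\rho+o(1))\alpha$. Choose $\rho$ to make this at most $\varepsilon\alpha/4$. An accepted pair then has the required law, and the acceptance probability is $(1\pm\varepsilon/4)\alpha/p$.

Here $\mathbb E\omega=\alpha$. By Lemma 4 ii), an attempt has expected cost $O(L)+n^{1+a+O(c)}\alpha/p$. By Wald's identity an acceptance has expected cost $n^{1+a+O(c)}$. If $N$ attempts are needed for $M=\lceil C\varepsilon^{-2}\rceil$ acceptances, Chebyshev's inequality shows that $\hat\alpha=pM/N$ has the required accuracy with probability $0.95$.

Stopping at a large multiple of the bound on the expected cost gives a worst case bound. Finally take $c$ small. For bounded $n$, simulate the whole vector given $Y_\tau$ and accept when $T=\tau$. □

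## 4 Clump Expansion and Reduction of the Exponent

In this section we construct faster subroutines from slower ones.

**Theorem 2.** *If $a$ is admissible, so is every $a'\in(2a/(2+a),2]$. Consequently every exponent in $(0,2]$ is admissible.*

For a standardized vector, join $i\ne j$ if $|\langle v_i,v_j\rangle|>n^{-6c}$. We first treat the case in which this graph is sparse.

**Proposition 3.** *Fix $\delta\in(0,1)$. Consider a standardized vector of length at most $n$ with maximum degree at most $D\ge1$, with $|u_j|\le5\sqrt L$ and with $\mathbb P(T=\infty)\ge\delta$. With $n^{O(c)}(n+D^{1+a})$ evaluations one can*

*i) estimate $\mathbb P(T=\infty)$ within $\delta$ with probability at least $2/3$;*

*ii) return $\hat T$ with $\sum_j\big(\mathbb P(T=j)-L^5\,\mathbb P(\hat T=j)\big)_+\le\delta$.*

Call $\tau$ a *head* if it exceeds and no earlier neighbor does. There is an exceedance exactly when there is a head. This is the usual declumping device (Aldous (1989)), but here the number of heads need not be close to Poisson. We recover the probability that it vanishes from boundedly many factorial moments, in the spirit of Linial and Nisan (1990). This requires the following tail bound.

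Put $\Delta=\delta/(12\sqrt L)$. Moving thresholds by at most $\Delta$ changes $\mathbb P(T=\infty)$ by at most $\delta/4$. For a set of indices $S$, let $\omega(S)$ be the largest size of a pairwise nonadjacent subset of $\{j\in S:Y_j>-\Delta/2\}$. Write $\bar\omega$ when $S$ contains all indices.

**Lemma 5.** *Under the assumptions of Proposition 3, $\mathbb P(\bar\omega\ge L^4)$ is negligible. Moreover, there is a subspace $U$ with $\dim U\le4n^{2c}$ such that the complement $S$ of $N(U)$ satisfies*
$$\mathbb P(\omega(S)\ge k)\le2e^{-\beta\sqrt k}+n^{-c/9},\qquad k\ge0, \tag{3}$$
*where $\beta>0$ depends only on $c$ and $\delta$. In particular, each moment of $\omega(S)$ is bounded uniformly in $n$.*

*Proof.* Define
$$f_S=\max_J\Big(\sum_{j\in J}(Y_j+\Delta)_+^2\Big)^{1/2},$$
where $J$ ranges over pairwise nonadjacent subsets of $S$ of size at most $2L^4$. Its gradient has the form $\sum_{j\in J}a_jv_j$ with $\sum a_j^2\le1$. Hence $\sum|a_j|\le2L^2$ and $|\nabla f_S|^2\le1+2L^4n^{-6c}\le2$. Also $\mathbb P(f_S=0)\ge\delta/2$. By Gaussian concentration, $f_S$ has bounded mean and Gaussian tails.

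For $1\le k\le2L^4$, the event $\omega(S)\ge k$ implies $f_S>\sqrt k\,\Delta/2$. Since $L^2\Delta\asymp L^{3/2}$, the first claim follows.

Let $S_0$ contain all indices. Given $S_r$, put $f_r=f_{S_r}$. Let $U_r$ be spanned by the eigenvectors of $\mathbb E\nabla f_r\nabla f_r^\top$ with eigenvalue above $n^{-c}$, and set $S_{r+1}=S_r\setminus N(U_r)$. Then $\dim U_r\le2n^c$. The $f_r$ decrease, so some $r\le n^c$ has $\mathbb E(f_r-f_{r+1})=O(n^{-c})$. Fix this $r$ and let $U=U_0+\dots+U_r$. Then $S\subset S_r$.

By the definition of $S_{r+1}$,
$$\mathbb E\big|f_{r+1}(g)-f_{r+1}(\Pi_{U_r^\perp}g)\big|\le2L^2\,\mathbb E\max_{j\in S_{r+1}}|\langle g,\Pi_{U_r}v_j\rangle|=O(L^3n^{-2c}).$$
Thus $f_r$ is within $n^{-c/2}$ in $L^1$ of a variable independent of $\Pi_{U_r}g$.

For $x\ge0$ and $0<h\le1$, put $f=\min\{(f_r-x)_+,h\}$. The preceding approximation gives $\mathrm{Var}\,\mathbb E[f\mid\Pi_{U_r}g]\le n^{-c/2}$. Together with Lemma 3, this yields
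$$\frac{\delta h^2}{2}\,\mathbb P(f_r>x+h)\le\mathrm{Var}f\le\frac{2C_c}{L}\,\mathbb P(f_r>x)+2n^{-c/8}.$$
Take $h^2=8C_c/(\delta L)$ and iterate, as in Gromov and Milman (1983). We get $\mathbb P(f_r>jh)\le2^{-j}+O(Ln^{-c/8})$ for all $j\geq 0$. Since $\Delta/h$ is a constant, (3) follows for $k\le L^4$. Larger $k$ are covered by the first claim. □

The algorithm never finds $U$ or $S$. It identifies a small set of indices, handled exactly, outside of which it almost never encounters $N(U)$.

*Proof of Proposition 3.* We bound the expected cost. Aborting at $n^c$ times that bound changes the output with probability at most $n^{-c}$.

*Step 1: the polynomial.* Apply Bernstein's theorem to $(1-|x|)_+$ with weight $e^{-\beta|x|/2}$, take the even part of the polynomial, and substitute $x=\sqrt k$. For any $\varepsilon_0>0$ this gives a polynomial $R$ with
$$|R(k)-1\{k=0\}|\le\varepsilon_0e^{\beta\sqrt k/2},\qquad k=0,1,\dots$$
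Choose $\varepsilon_0$ so that $2\varepsilon_0\sum_ke^{-\beta\sqrt k/2}\le\delta/10$. Every integer variable $0\le H\le\omega(S)$ then satisfies
$$\mathbb E|R(H)-1\{H=0\}|\le\delta/10+o(1). \tag{4}$$
Indeed, $R$ is fixed, so the second term of (3) contributes $L^{O(1)}n^{-c/9}$ over $k\le L^4$, and larger $k$ contribute negligibly. Write $R(x)=\sum_{k=0}^Kc_k(x)_k$ in falling factorials, with $K\ge1$. The numbers $K$ and $c_k$ do not depend on $\rho$.

*Step 2: a random dilation and a tree.* Draw $\lambda$ uniformly from $[1,1+\delta/(120L)]$ and replace each $u_j$ by $\lambda u_j$. Thresholds move by at most $\Delta/2$. For the rest of the proof of i), exceedances, heads and $T$ refer to the new thresholds, while $U$, $S$ and $\omega(S)$ are unchanged. The number $H_S$ of heads in $S$ is at most $\omega(S)$ for every $\lambda$.

For a tuple $\mathbf t$ of distinct indices, let $P_{\mathbf t}$ be the polytope on which, up to a null set, all its members are heads. Build a random tree of depth $K$ whose nodes are tuples carrying states. The root is the empty tuple. At a node $\mathbf t$ of length less than $K$, run a trial of each $\tau\notin\mathbf t$ on its own independent continuation of the state. If $\tau$ survives and $\mathbf t$ is nonempty, also test $P_{(\mathbf t,\tau)}$. When all these tests pass, $(\mathbf t,\tau)$ becomes a child.

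For each fixed $\mathbf t$, the operations leading to $\mathbf t$ form a revealing procedure on a single $g$, and all its tested polytopes contain $P_{\mathbf t}$. At a node we have $q(P_{\mathbf t})\ge\rho$.

By Lemma 5, Markov's inequality and a union bound over tuples, every node has $\mathbb P(\bar\omega\ge L^4\mid\text{state})\le1/n$, except with negligible probability. At such a node $\mathbb E[\bar\omega\mid\text{state}]\le L^4+1$. Lemma 4 i) and Chernoff's bound show that it has at most $L^5$ children, except with negligible probability. All sizes and costs are bounded by polynomials in $n$, so negligible events do not affect expectations. The tree thus has $L^{O(1)}$ nodes, and by Lemma 4 ii) its expected cost is $n^{O(c)}(n+D^{1+a})$.

*Step 3: few tuples in $S$ are lost.* Define
$$\ell(\lambda)=\sum_{\mathbf t\subset S,\ 1\le|\mathbf t|\le K}\mathbb P(g\in P_{\mathbf t},\ \mathbf t\text{ is not a node}).$$
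Let $M_k(\lambda)=\mathbb E(H_S)_k=\sum q(P_{\mathbf t})$, where sums in this step run over $k$-tuples in $S$ of positive probability. By Lemma 5, $M_k$ is uniformly bounded. Changing $\lambda$ dilates every $P_{\mathbf t}$. Using also Jensen's inequality over at most $n^k$ tuples,
$$\sum q(P_{\mathbf t})I(P_{\mathbf t})=\lambda M_k'(\lambda),\qquad\sum q(P_{\mathbf t})\log\frac1{q(P_{\mathbf t})}\le kLM_k(\lambda)+1.$$
Integration by parts shows that the average of $\lambda M_k'(\lambda)$ over our interval is $O(L)$. By Proposition 1, $\mathbb E\,\ell(\lambda)\le C\varepsilon_\rho+o(1)$, with $C$ independent of $\rho$. Hence, with probability at least $0.9$,
$$\ell(\lambda)\le10C\varepsilon_\rho+o(1). \tag{5}$$

*Step 4: a pilot run.* Given $\lambda$, generate $\lceil n^{13c}\rceil$ independent trees. Let $A$ consist of all indices appearing in them, together with their neighbors. Except with negligible probability, $|A|\le n^{O(c)}D$.

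Let $w_j$ be the expected number of nodes of one tree that contain $j$. Then $\sum_jw_j=L^{O(1)}$. If $i$ and its neighbors have total weight above $n^{-12c}$, a tree contains one of them with probability at least $n^{-12c}L^{-O(1)}$. So, except with negligible probability, all such $i$ belong to $A$.

On that event, separating adjacent or equal pairs from the others shows that $W=\sum_{j\notin A}w_jv_jv_j^\top$ satisfies
$$\mathrm{tr}\,W^2=\sum_{i,j\notin A}w_iw_j\langle v_i,v_j\rangle^2\le L^{O(1)}n^{-12c}.$$
Therefore
$$w(N(U)\setminus A)\le n^{4c}\,\mathrm{tr}(\Pi_UW)\le n^{4c}\sqrt{\dim U\cdot\mathrm{tr}\,W^2}=o(1). \tag{6}$$

*Step 5: the estimator.* Let $O_A$ be the polytope on which no index of $A$ exceeds. Generate a fresh tree. At each node $\mathbf t$ disjoint from $A$, including the root, compute an estimate $\hat q_{\mathbf t}$ of $q(O_A\cap P_{\mathbf t})$ within $\rho^2$ in the state of that node. This polytope has $n^{O(c)}D$ constraints. Set
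$$V=\sum_{\text{nodes }\mathbf t\text{ disjoint from }A}c_{|\mathbf t|}\,\hat q_{\mathbf t}.$$

Fix $\lambda$ and $A$ satisfying (5) and (6), and let $H$ be the number of heads in $S\setminus A$. Then
$$\mathbb E[1_{O_A}R(H)]=\sum_{\mathbf t\subset S\setminus A,\ |\mathbf t|\le K}c_{|\mathbf t|}\,\mathbb P(g\in O_A\cap P_{\mathbf t}).$$
This differs from $\mathbb EV$ in three ways, each weighted by at most $\max_k|c_k|$.

* Nodes meeting $N(U)\setminus A$ have expected number $o(1)$, by (6).
* Tuples in $S\setminus A$ that are not nodes account for at most $\ell(\lambda)$.
* Since $\mathbb P(\mathbf t\text{ is a node})\le\mathbb P(g\in P_{\mathbf t})/\rho$, the estimation errors at nodes in $S\setminus A$ total at most $\rho\sum_{k\le K}\mathbb E(H)_k=O(\rho)$ in expectation.

By (4), $\mathbb E[1_{O_A}R(H)]$ is within $\delta/10+o(1)$ of $\mathbb P(g\in O_A,H=0)$. The latter event contains $\{T=\infty\}$. On the difference we have $T\in N(U)\setminus A$, because $T$ is a head. By Lemma 4 iii) and (6),
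$$\mathbb P(T\in N(U)\setminus A)\le w(N(U)\setminus A)+C\varepsilon_\rho+o(1)=C\varepsilon_\rho+o(1).$$
Finally, the dilation changed $\mathbb P(T=\infty)$ by at most $\delta/4$. For $\rho$ small in terms of $c$ and $\delta$, the total bias is below $\delta/2$. Since $\mathbb EV^2=L^{O(1)}$, averaging over $\lceil n^c\rceil$ fresh trees proves i).

For ii), take $\lambda=1$, build only the first level of the tree, and return a uniformly chosen child of the root, or any index if there is none. There are at most $L^5$ children except with negligible probability, and aborting removes expected mass at most $L^5n^{-c}+o(1)$. The claim follows from Lemma 4 iii) with $\rho$ small. □

It remains to make the graph sparse. We do this by revealing random coordinates, an idea familiar from Montanari (2008) and Raghavendra and Tan (2012).

*Proof of Theorem 2.* Consider any Gaussian vector of length $n$. Bounded $n$ is handled by direct simulation. Put $d=\lceil n^{a/(2+a)}\rceil$ and $D=n^{1+13c}/d$. Choose $r$ uniformly from $\{0,\dots,d-1\}$ and reveal $r$ independent, uniformly chosen coordinates. A partial Cholesky factorization costs $O(nd^2)$, after which each conditional covariance costs $O(d)$. Form the graph of the standardized conditional law on the indices with $s_j>0$.

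Suppose that at some step $T$ has degree above $D$ and $Y_T/s_T\in[n^{-3},n/e]$. The next coordinate is a neighbor of $T$ with probability at least $D/n$. By Lemma 2 i), the expected increment of $\psi(Y_T/s_T)$ is then at least $(D/n)n^{-12c}/2=n^c/(2d)$. The total increase is at most $4L$. So this situation occurs at the random step $r$ with probability at most $8Ln^{-c}$.

Let $t_0$ be the first index whose conditional probability of exceeding is at least $\Phi(\sqrt L)$, with $t_0=\infty$ if there is none. Keep the indices $j<t_0$ with $s_j>0$ and $u_j\le2\sqrt L$ that pass a degree check. The check compares $j$ with $\lceil L^2n/D\rceil$ random indices. Except with negligible probability, it passes every index of degree at most $D$ and none of degree above $4D$. These checks cost $O(nd^2)$.

Let $Y'$ be the standardized vector of kept coordinates. Its thresholds lie in $[-\sqrt L,2\sqrt L]$. We have $\mathbb P(T>t_0)\le\bar\Phi(\sqrt L)$ and $n\bar\Phi(2\sqrt L)=o(1)$. Together with the previous bound and Lemma 2 ii), these give
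$$\mathbb P(T\text{ is kept or }T=t_0)=1-o(1). \tag{7}$$

*The estimator.* Proposition 3 needs a lower bound on the probability that it estimates, so we proceed by continuation. Raise all thresholds of $Y'$ by $x=3\sqrt L$, which makes the probability of no exceedance $1-o(1)$. Decrease $x$ to $0$ in $O(L)$ steps of size at most $\Delta$, applying Proposition 3 i) with medians at each step.

If an estimate is below $3\delta$, return $0$. Otherwise the current probability is at least $2\delta$, so the next is at least $\delta$ and the proposition applies again. This estimates the probability of no exceedance in $Y'$ within $4\delta$.

Use the value $0$ when $t_0<\infty$, and average over $O(\delta^{-2})$ independent states. By (7) we obtain $\mathbb P(T=\infty)$ within $O(\delta)$.

*The sampler.* The same procedure estimates the probability of no exceedance in any initial segment of $Y'$ within $\delta$. By bisection, find an initial segment whose estimate is at least $2\delta$, and which either is all of $Y'$ or has estimate below $2\delta$ once the next index $t_1$ is appended. Proposition 3 ii) applies to this segment. The first exceedance of $Y'$ is at a finite index beyond $t_1$ with probability at most $3\delta$.

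Return the output of Proposition 3 ii), $t_1$ or $t_0$, each with probability $1/3$, using any index in place of an undefined one. By (7) and convexity of the positive part, (1) holds with factor $3L^5$ and error $O(\delta)$.

Both algorithms cost
$$O(nd^2)+d\,n^{O(c)}(n+D^{1+a})=n^{1+2a/(2+a)+O(c)}.$$
Since $c$ and $\delta$ are arbitrary, the first claim follows. The map $a\mapsto2a/(2+a)$ increases $1/a$ by $1/2$. Starting from $a=2$ proves the second. □

*Proof of Theorem 1.* By Theorem 2, $a=\min(2,\xi/2)$ is admissible. Apply Proposition 2 with $\xi/2$. □

## 5 Large Buffer Scaling and Complexity Lower Bounds

We return to the infinite horizon problem. Let $T(b)=\inf\{k\ge1:X_k-\mu_k>b\}$.

**Theorem 3.** *Let $\sigma_k>0$ and $\mu_k\ge0$ be regularly varying with indices $0<H_\sigma<H_\mu$, and fix $\varepsilon\in(0,1)$ and $\xi>0$. As $b\nearrow\infty$, $O(b^{1/H_\mu+\xi})$ function evaluations suffice to estimate $\alpha(b)$ to relative error $\varepsilon$ with probability $0.9$. They also suffice to sample $(T(b),X_{T(b)})$ given $T(b)<\infty$ within $\varepsilon$ in total variation. The bounds are uniform over correlation structures.*

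*Proof.* Put $u_k=(b+\mu_k)/\sigma_k$, $k_0=\lceil b^{1/H_\mu}\rceil$ and $n=\lceil b^{1/H_\mu+\xi/2}\rceil$. Regular variation gives $u_{k_0}=b^{1-H_\sigma/H_\mu+o(1)}$ and $u_k\ge k^{H_\mu-H_\sigma-o(1)}$. Hence, for some $\zeta>0$ and all large $b$, we have $u_k\ge k^\zeta u_{k_0}$ for $k>n$, and $u_{k_0}\ge1$. Therefore
$$\sum_{k>n}\bar\Phi(u_k)\le\bar\Phi(u_{k_0})\sum_{k>n}e^{-(k^{2\zeta}-1)/2}=o(\alpha(b)). \tag{8}$$
Apply Theorem 1 to $Y_k=X_k-\mu_k-b$, $k\le n$, with smaller values of $\varepsilon$ and $\xi$. □

**Theorem 4.** *Consider algorithms that attain relative error $1/10$ with probability $0.9$ for every correlation structure.*

*i) Let $n$ be even, and let the $Y_j$ have unit variance and a common mean $-u$ with $\bar\Phi(u)\le1/n$. In the worst case at least $(n-1)/2$ covariance evaluations are needed.*

*ii) For all $0<H_\sigma<H_\mu$ there are $\sigma_k\sim k^{H_\sigma}$ and levels $b_j\nearrow\infty$ such that, with $\mu_k=k^{H_\mu}$, estimating $\alpha(b_j)$ needs at least a constant times $b_j^{1/H_\mu}/\log b_j$ evaluations in the worst case.*

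*Proof.* i) Compare independent coordinates with coordinates that are equal within the pairs of a uniformly random perfect matching and independent across pairs. The ratio of the two values of $\alpha$ is $1+\Phi(u)^{n/2}\ge3/2$. So no output is accurate for both.

Run the algorithm on both inputs with the same random numbers. The runs agree until a matched pair is queried. Each pair queried in the independent case is matched with probability $1/(n-1)$. The outputs must differ with probability at least $0.8$, so at least $0.8(n-1)$ queries are needed.

ii) For $j\ge2$ let $k_j=4^j$, and let $W_j$ consist of the $2\lfloor k_j/(2j)\rfloor$ integers starting at $k_j$. Put $b_j=(H_\mu/H_\sigma-1)k_j^{H_\mu}$. The function $(b_j+k^{H_\mu})/k^{H_\sigma}$ has its minimum $y_j=(H_\mu/H_\sigma)k_j^{H_\mu-H_\sigma}$ at $k_j$. Define
$$\sigma_k=\frac{b_j+\mu_k}{(1-1/j)\,y_j}\quad\text{for }k\in W_j,$$
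and $\sigma_k=k^{H_\sigma}$ elsewhere. Then $\sigma_k\sim k^{H_\sigma}$.

At level $b_j$ the thresholds on $W_j$ all equal $(1-1/j)y_j$. For large $j$ all other thresholds are at least $y_j$. This is clear outside the windows. On other windows $k/k_j\notin(1/2,2)$, so the function above exceeds $y_j$ by a fixed factor. That factor absorbs $\sigma_k/k^{H_\sigma}$ for all but finitely many $k$, whose thresholds are of order $b_j\gg y_j$.

Now $\bar\Phi(y_j)\le\bar\Phi((1-1/j)y_j)\,e^{-y_j^2/(2j)}$. Together with (8), this shows that indices outside $W_j$ contribute $o(\alpha(b_j))$ for every correlation structure. The argument of i), applied on $W_j$ with all other coordinates independent, completes the proof. □
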